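# Global stabilization of the convective Brinkman–Forchheimer extended Darcy equations on the torus by a time-periodic proportional controller with arbitrarily small support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convective Brinkman–Forchheimer extended Darcy (CBFeD) system
$$\partial_ty-\mu\Delta y+(y\cdot\nabla)y+\alpha y+\beta|y|^{r-1}y+\gamma|y|^{q-1}y+\nabla p=g+u,\qquad\nabla\cdot y=0,$$
on a torus of dimension $d\in\{2,3\}$. The force $g\in L^2$ is independent of time, $\mu,\beta>0$, $\alpha\ge0$, $\gamma\in\mathbb R$ and $r>q\ge1$. For $d=3$ we assume $r>3$, or $r=3$ and $2\beta\mu>1$. Proportional controllers are known to stabilize this system when the uncontrolled region is thin. We prove that for every nonempty open set $\omega$ and every $\delta>0$ there is a smooth, scalar, time-periodic gain $k(x,t)$, supported in $\omega$, such that $u=-k\,(y-\bar y)$ drives every solution to $\bar y$ at the exponential rate $\delta$. One gain serves for all uncontrolled solutions $\bar y$, stationary or not. For the two-dimensional Navier–Stokes equations with a force of zero mean, the same holds on any prescribed ball of initial data. The gain may change sign and is not explicit. Gains independent of time do not suffice in general.

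## 1. Introduction

A fluid that moves quickly through a porous medium feels a drag that grows faster than its velocity. Adding this Forchheimer drag, and a lower order pumping term, to the Navier–Stokes equations gives a model whose equilibria can be unstable. The simplest way to regulate such a flow is to push, at each point of a control region, in proportion to the velocity error at that point. We show that on the torus this is enough, however small the region, if the factor of proportionality may vary in space and time.

### 1.1. The model

Let $\mathbb T^d=(\mathbb R/L\mathbb Z)^d$ with $d\in\{2,3\}$. We consider
$$\partial_ty-\mu\Delta y+(y\cdot\nabla)y+G(y)+\nabla p=g+u,\qquad\nabla\cdot y=0,\qquad y(0)=y_0,\tag{1.1}$$
where $G(y)=\alpha y+\beta|y|^{r-1}y+\gamma|y|^{q-1}y$. Here $y$ is the velocity, $p$ the pressure, $g$ a given force and $u$ the control. The numbers $\mu,\alpha,\beta$ are the Brinkman, Darcy and Forchheimer coefficients, and $\gamma<0$ models pumping. A solution with $u=0$ is called *free*.

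### 1.2. Stabilization

Let $\omega\subset\mathbb T^d$ be open and let $\bar y$ be a free solution, for instance an equilibrium. A *proportional controller* on $\omega$ is a law
$$u(x,t)=-k(x,t)\big(y(x,t)-\bar y(x,t)\big),\qquad k(x,t)\in\mathbb R,\quad k=0\text{ outside }\omega.\tag{1.2}$$
It is linear, pointwise and has no memory. We seek a gain $k$ for which $y-\bar y$ decays exponentially. If $k$ does not depend on $\bar y$, then (1.2) is also a nudging algorithm: it recovers an unknown flow from its values in $\omega$.

### 1.3. Literature survey

Barbu and Lefter [4] stabilized Navier–Stokes equilibria by (1.2), with a large constant gain on $\omega$, when the complement of $\omega$ is thin. Gautam, Kinra and Mohan [15, Appendix C] proved the global counterpart for (1.1), again under a thinness condition. Their result is our starting point.

The same restriction appears in data assimilation. Nudging with observations spread over the whole domain was analysed in [3], and in [22] for the CBFeD system. Biswas, Bradshaw and Jolly [8] proved exact synchronization in two dimensions when $\omega$ is almost the whole domain. For general $\omega$ they obtained synchronization up to a prescribed error, for flows with a large radius of analyticity.

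Small control regions can be handled by more elaborate feedbacks. The laws in [5, 6] are nonlocal operators of the whole state, are designed for one target, and act near it. Semiglobal stabilization with finitely many actuators and outputs is studied in [26]. For global open-loop controllability of the Navier–Stokes equations, see [12] and the recent papers [10, 19].

For finite-dimensional linear systems, Brockett [9] asked when a time-dependent memoryless output feedback can stabilize; see [2, 24]. Our question is a version of his for a nonlinear partial differential equation.

### 1.4. Difficulties and approaches

The feedback (1.2) vanishes on every error supported outside $\omega$, so the energy method cannot reach small sets. We show instead that rapidly varying gains imitate much richer controllers.

1. The pressure couples distinct points of $\omega$. Commutators of scalar gains therefore generate all smooth finite-rank linear feedbacks that read and act in $\omega$.
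2. The convective term multiplies two such readings. This generates polynomial feedbacks.
3. Small wave packets in $\omega$ store numbers. This generates controllers with memory.
4. By unique continuation, a controller with memory can identify both $\bar y$ and $y-\bar y$. It can then cancel the error.

Several tools are borrowed. Enlarging a control system by convexity and conjugation is the method of Jurdjevic and Kupka [20], developed for fluids in [1, 16]. Alternating observation with action goes back at least to Coron [11]. Linear periodic controllers that probe an unknown plant appear in Miller [23].

In Appendix B, the transport argument follows Coron's return method [12], and the argument for exponents that are not odd integers is modelled on Rudin's equimeasurability theorem [25]. For odd exponents we use inversion and harmonic exponentials, as in the local Calderón problem [13]. Huang, Liu and Zhuo [19] use the same device for a related quadratic density statement.

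### 1.5. Novelties

Theorem 3.2 removes every size condition on $\omega$ and keeps the pointwise law (1.2). The rate is arbitrary and the gain is independent of the target. With Forchheimer damping there is no restriction on the initial data. To our knowledge, stabilization by (1.2) on an arbitrary open set was not known even locally near an unstable equilibrium.

The proof gives no bound on the gain or on the overshoot. It does not treat nonnegative gains, domains with walls, or the undamped three-dimensional equations.

### 1.6. Organization of the paper

Section 2 fixes the notation and Section 3 states the theorem. Section 4 carries out the first three steps above, and Section 5 completes the proof. Appendix A collects standard estimates. Appendix B constructs the open-loop controls used for large data.

## 2. Functional settings and operators

Shrinking $\omega$, we assume in all proofs that it is a small ball.

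### 2.1. Function spaces

Let $H$ be the space of solenoidal fields in $L^2(\mathbb T^d;\mathbb R^d)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. No condition is imposed on the mean. Put $p_0=2d\max\{r,2\}$, or $p_0=4d$ when $\beta=0$, and
$$V=H\cap H^1,\qquad X=H\cap L^{p_0},\qquad Y=\{v\in W^{-1,2d}:\nabla\cdot v=0\}.$$
Then $X\subset H\subset Y$ continuously. We also write $(v,\psi)$ for the pairing of $v\in Y$ with a smooth field.

### 2.2. Linear operators

Let $P$ be the Leray projection and $A=-\Delta$. They commute. The operators $e^{-t\mu A}:Y\to X$ are compact, and
$$\|e^{-t\mu A}\|_{\mathcal L(Y,X)}\le Ct^{-3/4},\qquad0<t\le1.\tag{2.1}$$

Off the diagonal, $P$ has the kernel $\mathsf K(x-x')$, where $\mathsf K$ is the Hessian of the Green function of the torus. This matrix is symmetric, even, and analytic away from $0$. Near $0$,
$$\mathsf K(x)=c|x|^{-d}\big(d\,xx^{\mathsf T}/|x|^2-I\big)+O(1),\qquad c\ne0.\tag{2.2}$$

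For a scalar or matrix function $M\in C_c^\infty(\omega)$, put $T_Mz=P(Mz)$. Let
$$E=P\,C_c^\infty(\omega;\mathbb R^d).$$
Then $AE\subset E$. A field in $H$ is orthogonal to $E$ exactly when it vanishes on $\omega$. We write $(h\otimes\psi)z=(z,\psi)h$ and $h\wedge\psi=h\otimes\psi-\psi\otimes h$. The span of the operators $h\otimes\psi$ with $h,\psi\in E$ is denoted by $E\otimes E$.

**Lemma 2.1.** *If $x\ne x'$, the map $h\mapsto(h(x),h(x'))$ sends $E$ onto $\mathbb R^{2d}$.*

*Proof.* If $(b,b')$ annihilates the range, then $P(b\delta_x+b'\delta_{x'})$ vanishes on $\omega$. By analyticity it vanishes off $\{x,x'\}$. The leading matrix in (2.2) is invertible, so $b=b'=0$. ∎

For $a\in C_c^\infty(\omega)$, $i\ne j$ and $n\in(2\pi/L)\mathbb N$, define the *wave packets*
$$\varphi_n=\tfrac1n(e_j\partial_i-e_i\partial_j)(a\sin nx_i),\qquad\chi_n=-\tfrac1n(e_j\partial_i-e_i\partial_j)(a\cos nx_i).$$
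They are solenoidal and supported in $\omega$, so they lie in $E$. Up to $O(1/n)$ they equal $a\cos(nx_i)e_j$ and $a\sin(nx_i)e_j$. Their pairings with smooth fields decay faster than any power of $n$. Both satisfy
$$\|\varphi_n\|_\infty\le C,\qquad\|\nabla\varphi_n\|_\infty+\|(A-n^2)\varphi_n\|_\infty\le Cn,\qquad\|\varphi_n\|_Y\le C/n.\tag{2.3}$$

### 2.3. Bilinear operator

Put $B(y)=P\,\nabla\cdot(yy^{\mathsf T})$. For $h\in E$, the antisymmetric part of $\nabla h$ has compact support in $\omega$. Since
$$\big((h\cdot\nabla)h\big)_i=\sum_jh_j(\partial_jh_i-\partial_ih_j)+\tfrac12\partial_i|h|^2,$$
we have $B(h)\in E$.

### 2.4. Nonlinear operator

Put $\mathcal N(y)=B(y)+PG(y)$. By the choice of $p_0$, the map $\mathcal N:X\to Y$ is $C^1$, and its derivative is bounded on bounded sets. Under Hypothesis 3.1 below,
$$(G(b)-G(b'))\cdot(b-b')\ge-C|b-b'|^2,\qquad b,b'\in\mathbb R^d.\tag{2.4}$$

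For $y\in X$, an integration by parts gives $(\mathcal N'(y)\varphi_n,\chi_n)=-n\int a^2y_i\cos^2(nx_i)\,dx+O(1)$. Hence
$$\frac1n\,(\mathcal N'(y)\varphi_n,\chi_n)\longrightarrow-\frac12\int a^2y_i\,dx.\tag{2.5}$$

## 3. Stabilization result

**Hypothesis 3.1.** We have $\mu>0$ and $\alpha\ge0$, and $g\in L^2(\mathbb T^d;\mathbb R^d)$ is independent of time. One of the following holds.

- **(F)** $\beta>0$, $\gamma\in\mathbb R$ and $r>q\ge1$. If $d=3$, then $r>3$, or $r=3$ and $2\beta\mu>1$.
- **(NS)** $d=2$ and $\beta=\gamma=0$. If $\alpha=0$, then $g$ has zero mean.

### 3.1. Abstract formulation and weak solution

The projected form of (1.1) is
$$y'+\mu Ay+\mathcal N(y)=Pg+Pu,\qquad y(0)=y_0\in H.\tag{3.1}$$
A weak solution belongs to $C([0,T];H)\cap L^2(0,T;V)$, and also to $L^{r+1}(0,T;L^{r+1})$ in case (F).

For $u\in L^2(0,T;L^2)$ there is a unique weak solution, and it satisfies the energy equality. See [15, 22]; for $d=2$ the classical Galerkin argument applies. This remains true when a bounded linear feedback is added. We write $S_t$ for the free semiflow.

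Let $J_m$ be the operator that averages a function over each cube of the grid of side $L/m$.

**Theorem 3.2.** *Assume Hypothesis 3.1. Let $\omega\subset\mathbb T^d$ be nonempty and open, and let $\delta>0$.*

*(i) In case (F), there is $k\in C^\infty(\mathbb T^d\times\mathbb R;\mathbb R)$, periodic in $t$ and vanishing outside a compact subset of $\omega$, with the following property. For all $y_0,\bar y_0\in H$, the solution of (1.1)–(1.2) with $\bar y(t)=S_t\bar y_0$ satisfies*
$$\|y(t)-\bar y(t)\|\le Ce^{-\delta t}\|y_0-\bar y_0\|,\qquad t\ge0.\tag{3.2}$$
*The constant $C$ is independent of $y_0$ and is uniform for $\bar y_0$ in bounded sets.*

*(ii) In case (NS), for every $R_0>0$ there is such a gain for which (3.2) holds whenever $\|y_0\|,\|\bar y_0\|\le R_0$.*

*(iii) In both cases $k$ can be chosen so that the same conclusion also holds, for all large $m$, with $u=-(J_mk)\,J_m(y-\bar y)$.*

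The law in (iii) uses finitely many cells in $\omega$. Each cell reacts only to its own average error.

**Remark 3.3** (time dependence is needed). Suppose $\bar\omega\ne\mathbb T^d$. In case (F), take $g=0$, $q=1$ and $\bar y=0$. Fix a smooth solenoidal $\varphi\neq0$ supported outside $\bar\omega$, and take $\gamma$ so negative that $\mu\|\nabla\varphi\|^2+(\alpha+\gamma)\|\varphi\|^2<0$. For any bounded gain $k(x)$ supported in $\omega$, the self-adjoint operator $\mu A+\alpha+\gamma+T_k$ then has a negative eigenvalue. Since (3.2) would pass to the linearized equation, it fails.

For the scalar equation $\partial_ty-\mu\Delta y+G(y)=-ky$ with such strong pumping, even time-dependent gains fail. Indeed, a positive solution dominates a nondecaying Dirichlet solution in a ball outside $\omega$.

## 4. Feedbacks generated by proportional controllers

Let $\mathcal B=H$ in case (F), and let $\mathcal B$ be the closed ball of radius $R_0$ in case (NS). Let $\mathcal Y$ be the closure in $X$ of $\bigcup_{t\ge1}S_t\mathcal B$. By Lemma A.1, $\mathcal Y$ is compact in $X$ and bounded in $H^2$, and $S_t$ is a continuous semiflow on it.

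We treat the error $z=y-\bar y$ and its linearization together. Put
$$\mathcal N_1(\bar y,z)=\mathcal N(\bar y+z)-\mathcal N(\bar y),\qquad\mathcal N_0(\bar y,z)=\mathcal N'(\bar y)z.$$
Fix $\kappa\in\{0,1\}$ and consider
$$z'+\mu Az+\mathcal N_\kappa(\bar y,z)=f(\bar y,z),\qquad\bar y(t)=S_t\bar y_0,\quad(\bar y_0,z_0)\in\mathcal Y\times X.\tag{4.1}$$

A *feedback* is a continuous map $f:\mathcal Y\times X\to Y$ that is Lipschitz in $z$ on bounded sets, uniformly in $\bar y$. By (2.1), problem (4.1) has a unique maximal solution continuous in $X$; mild and distributional solutions coincide. The map $\Phi^f_T:(\bar y_0,z_0)\mapsto(\bar y(T),z(T))$ is continuous on its open domain. Proportional control is the choice $f=-T_{k(t)}z$.

Write $f_n\rightsquigarrow f$ if the $f_n$ are uniformly bounded on bounded sets and $f_n(\bar y_n,z_n)\to f(\bar y,z)$ weakly in $Y$ whenever $(\bar y_n,z_n)\to(\bar y,z)$. By Lemma A.2, $\Phi_T^{f_n}\to\Phi_T^f$ then holds uniformly on compact subsets of the domain of $\Phi^f_T$.

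### 4.1. Attainable maps

**Definition 4.1.** Let $\Psi$ be a continuous map from an open set $O\subset\mathcal Y\times X$ into $\mathcal Y\times X$. It is *attainable in time* $T\ge0$ if the following holds for every compact $\mathcal K\subset O$ and every $\varepsilon>0$. There is a step function $k:[0,T']\to C_c^\infty(\omega;\mathbb R)$, with $|T'-T|<\varepsilon$, whose time-$T'$ map is defined on $\mathcal K$ and is within $\varepsilon$ of $\Psi$ there.

Attainability passes to limits that are uniform on compact sets, if the times converge. It also passes to compositions $\Psi_2\circ\Psi_1$, and the times add. To see this, first approximate $\Psi_1$ on $\mathcal K$, and then approximate $\Psi_2$ on the compact image of $\mathcal K$ under that approximation.

Let $\mathcal C$ be the set of feedbacks $f$ such that $\Phi_T^f$ is attainable in time $T$ for all $T>0$. Let
$$\mathcal G=\{f:\ tf\in\mathcal C\text{ for all }t\in\mathbb R\}.$$
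By definition, $T_k\in\mathcal G$ for every scalar $k\in C_c^\infty(\omega)$.

**Lemma 4.2.** *The set $\mathcal C$ is convex, $\mathcal G$ is a vector space, and both are closed under $\rightsquigarrow$. Moreover $\mathcal C+\mathcal G\subset\mathcal C$. If $f_0+\mathbb Rf\subset\mathcal C$, then $f\in\mathcal G$.*

*Proof.* Closedness follows from Lemma A.2. So does convexity, by switching ever faster between two feedbacks. The remaining claims follow from these two properties, using
$$(1-\tfrac1n)f_0+\tfrac1n(nf)\rightsquigarrow f_0+f,\qquad\tfrac1n(f_0+ntf)+(1-\tfrac1n)\,0\rightsquigarrow tf.\qquad∎$$

We call the numbers $(\bar y,\psi)$ and $(z,\psi)$, with $\psi\in E$, *readings*.

**Lemma 4.3.** *Let $v\in\mathcal G$ be of one of the following types, and let $D$ be its time-one flow for frozen $\bar y$.*

*(a) $v=Rz$, where $R=T_M$ or $R\in E\otimes E$. Here $D=e^R$.*

*(b) $v=\theta\varphi$, where $\varphi\in E$ and $\theta$ is a polynomial in readings with $\theta(\bar y,z+t\varphi)=\theta(\bar y,z)$. Here $Dz=z+\theta\varphi$.*

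*Then $(\partial_zD)^{-1}f(\bar y,Dz)\in\mathcal G$ for every $f\in\mathcal G$. In case (a), we also have $[R,R']\in\mathcal G$ for $R'\in\mathcal G\cap\mathcal L(X)$, and*
$$\mu(A-e^{-R}Ae^R)z+\mathcal N_\kappa(\bar y,z)-e^{-R}\mathcal N_\kappa(\bar y,e^Rz)\in\mathcal C.\tag{4.2}$$

*Proof.* Apply the feedback $\pm v/\tau$ on $[0,\tau]$. As long as $z$ stays bounded, (2.1) gives
$$z(\tau s)=e^{-\tau s\mu A}z_0\pm\int_0^se^{-\tau(s-s')\mu A}v\big(\bar y(\tau s'),z(\tau s')\big)\,ds'+O(\tau^{1/4}),\qquad0\le s\le1.$$
The field $v$ is locally Lipschitz with values in $X$, and $e^{-t\mu A}\to I$ uniformly on compact subsets of $X$. By Gronwall's inequality, $z(\tau)\to D^{\pm1}z_0$ uniformly on compact sets as $\tau\to0$. Thus $D^{\pm1}$ are attainable in time $0$.

If $z$ solves (4.1), then $D^{-1}z$ solves (4.1) with a new right-hand side
$$D^*f=f_D+(\partial_zD)^{-1}f(\bar y,D\,\cdot),$$
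where $f_D$ does not depend on $f$. In case (a), $f_D$ is the expression in (4.2). It is a feedback, since $R$ is bounded on $X$ and on $Y$, $[A,R]\in\mathcal L(X,Y)$, and
$$e^{-R}Ae^R-A=\int_0^1e^{-tR}[A,R]e^{tR}\,dt.$$
In case (b), $f_D$ is a feedback because readings are pairings with smooth fields, so that their time derivatives are given by the equations.

For $f\in\mathcal C$, the map $\Phi_T^{D^*f}=D^{-1}\circ\Phi_T^f\circ D$ is attainable. Hence $D^*f\in\mathcal C$. The choice $f=0$ gives (4.2), and the last part of Lemma 4.2 gives the first claim. Finally, $t^{-1}(e^{tR}R'e^{-tR}-R')\rightsquigarrow[R,R']$ as $t\to0$. ∎

### 4.2. Linear feedbacks

**Proposition 4.4.** $E\otimes E\subset\mathcal G$.

*Proof.* **Step 1.** *Symmetric matrix gains.* Fix $i\ne j$ and $\sigma=\pm1$. Put
$$\xi_1=\sigma e_i,\qquad\xi_2=e_j,\qquad\xi_3=-\xi_1-\xi_2,\qquad k_l=2a_l\cos(n\xi_l\cdot x),$$
with $a_l\in C_c^\infty(\omega)$. Let $P_\xi$ be the orthogonal projection of $\mathbb R^d$ onto $\xi^\perp$, and write $P_l=P_{\xi_l}$.

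For $v\in L^2$ and $\xi\in\mathbb Z^d\setminus\{0\}$, Fourier series give
$$P(e^{\mathrm in\xi\cdot x}v)=e^{\mathrm in\xi\cdot x}P_\xi v+o(1)\quad\text{in }L^2.$$
The $\xi_l$ are pairwise independent, and $\pm\xi_1\pm\xi_2\pm\xi_3$ vanishes only when the signs agree. For each permutation $(l,l',l'')$ of $(1,2,3)$ we therefore get
$$T_{k_l}T_{k_{l'}}T_{k_{l''}}\rightsquigarrow2T_{aP_lP_{l''}},\qquad a=a_1a_2a_3.$$
Consequently $[T_{k_1},[T_{k_2},T_{k_3}]]\rightsquigarrow T_{aM_0}$, where
$$M_0=2P_1(P_3-P_2)+2(P_3-P_2)P_1=2e_je_j^{\mathsf T}-\sigma(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}).$$
These matrices span the symmetric matrices, and $a\in C_c^\infty(\omega)$ is arbitrary. So $T_M\in\mathcal G$ for every symmetric $M\in C_c^\infty(\omega)$.

**Step 2.** *Antisymmetric operators.* Let $M_1,M_2$ be symmetric with disjoint supports. Then $[T_{M_1},T_{M_2}]=P(\mathcal O-\mathcal O^*)$, where $\mathcal O$ has the kernel $M_1(x)\mathsf K(x-x')M_2(x')$.

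These kernels span a dense subspace of $L^2(\omega\times\omega;\mathbb R^{d\times d})$. Indeed, let $\Gamma$ be orthogonal to all of them. Taking $M_l=a_lb_lb_l^{\mathsf T}$ gives, for almost every $(x,x')$,
$$\big(b_1\cdot\mathsf K(x-x')b_2\big)\big(b_1\cdot\Gamma(x,x')b_2\big)=0\qquad\text{for all }b_1,b_2\in\mathbb R^d.$$
Since $\mathsf K\ne0$ almost everywhere, $\Gamma=0$.

Convergence of kernels in $L^2$ implies $\rightsquigarrow$. Hence $h\wedge\psi\in\mathcal G$ for all $h,\psi\in E$.

**Step 3.** *Operators of rank one.* Let $\varphi_n,\varphi_n'$ be wave packets, normalized in $H$, in two disjoint closed balls. Take $k=1$ on the first ball and $k=0$ on the second. Then
$$2\,\varphi_n\otimes\varphi_n'=[T_k,\varphi_n\wedge\varphi_n']+\varphi_n\wedge\varphi_n'\in\mathcal G.$$
The packets tend weakly to zero, so in $\mathcal L(X)$
$$\big[[h\wedge\varphi_n,\varphi_n\otimes\varphi_n'],\varphi_n'\wedge\psi\big]=h\otimes\psi-(h,\psi)\,\varphi_n'\otimes\varphi_n'+o(1).$$
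The left side lies in $\mathcal G$, and the right side $\rightsquigarrow h\otimes\psi$. ∎

### 4.3. Nonlinear feedbacks

Let $\mathcal P_1$ be the space of polynomials in readings whose monomials all have degree at least one in the readings of $z$. Let $\mathcal P_0$ be the subspace for which this degree is exactly one. Put
$$\Theta=\{\theta:\ \theta h\in\mathcal G\text{ for all }h\in E\}.$$

**Proposition 4.5.** *We have $\mathcal P_\kappa\subset\Theta$. Moreover, $(\mathcal N_\kappa(\bar y,z),\chi)\in\Theta$ for every solenoidal $\chi\in C_c^\infty(\omega;\mathbb R^d)$.*

*Proof.* Write $y=\bar y+\kappa z$, so that $\partial_z\mathcal N_\kappa(\bar y,z)=\mathcal N'(y)$. We omit $\bar y$ from the arguments.

**Step 1.** *One product.* Let $h,\psi\in E$ and put
$$R=\varphi_n\otimes\psi+h\otimes\chi_n,\qquad\epsilon=n^{-1/2},\qquad z_\pm=e^{\pm\epsilon R}z.$$
For $\pm\epsilon R$, the linear term in (4.2) belongs to $E\otimes E$. Lemma 4.2 and Proposition 4.4 thus give
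$$f_n:=\mathcal N_\kappa(z)-\tfrac12\big(e^{-\epsilon R}\mathcal N_\kappa(z_+)+e^{\epsilon R}\mathcal N_\kappa(z_-)\big)\in\mathcal C.$$

By (2.3), $R$ is bounded in $\mathcal L(X)$ and $\epsilon^2R$ is bounded in $\mathcal L(Y,X)$, uniformly in $n$. By density of smooth fields, $\epsilon^2R\to0$ strongly. Write $e^{\mp\epsilon R}=I\mp\epsilon R+W_\pm\epsilon^2R$, with $W_\pm$ uniformly bounded in $\mathcal L(X)$. Then
$$f_n=\epsilon^2R\,\frac{\mathcal N_\kappa(z_+)-\mathcal N_\kappa(z_-)}{2\epsilon}+\frac12\sum_\pm\Big(\mathcal N_\kappa(z)-\mathcal N_\kappa(z_\pm)-W_\pm\epsilon^2R\,\mathcal N_\kappa(z_\pm)\Big).$$
This is uniformly bounded on bounded sets. Along any convergent sequence of arguments, the sum tends to zero and the difference quotient equals $(z,\psi)\mathcal N'(y)\varphi_n+o(1)$ in $Y$. By (2.5),
$$f_n\rightsquigarrow-\tfrac12(z,\psi)\Big(\int a^2y_i\,dx\Big)h.$$
Since $h$ may be replaced by any multiple, this limit lies in $\mathcal G$. The fields $P(a^2e_i)$ span $E$. Therefore
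$$(z,\psi)(y,\psi')\in\Theta\qquad\text{for all }\psi,\psi'\in E.\tag{4.3}$$

**Step 2.** *All products.* Let $\theta\in\Theta\cap\mathcal P_\kappa$ and $h,\psi\in E$. Choose unit vectors $\phi_n\in E$ that are bounded in $L^\infty$, tend weakly to zero, and are orthogonal to $\psi$ and to the fields occurring in $\theta$. Slightly corrected wave packets have these properties.

Apply Lemma 4.3(b), with $Dz=z+\theta\phi_n$, to the feedbacks $(z,\phi_n)(y,\psi)h$ and $(z,\psi)(y,\phi_n)h$. With $h_n=h-(\partial_z\theta\cdot h)\phi_n$, we find that $\mathcal G$ contains
$$\big((z,\phi_n)+\theta\big)(y,\psi)\,h_n\qquad\text{and}\qquad(z,\psi)\big((y,\phi_n)+\kappa\theta\big)\,h_n.$$
In the limit, $\theta\cdot(y,\psi)$ and $\kappa\theta\cdot(z,\psi)$ lie in $\Theta$. So does their difference $\theta\cdot(\bar y,\psi)$. Induction, starting from Proposition 4.4, gives $\mathcal P_\kappa\subset\Theta$.

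**Step 3.** *The last claim.* Take $\eta\in C_c^\infty(\omega)$ equal to $1$ on $\operatorname{supp}\chi$, and let $\Pi_mv$ be the $m$th Fejér mean of $\eta v$. The formula
$$(\mathcal N(v),\chi)=\int\big(G(v)\cdot\chi-vv^{\mathsf T}:\nabla\chi\big)\,dx$$
defines a $C^1$ function on all of $L^{p_0}$. Thus $(\mathcal N_\kappa(\Pi_m\bar y,\Pi_mz),\chi)$ is a continuous function of finitely many readings. It vanishes with the readings of $z$, and is linear in them if $\kappa=0$.

By the Weierstrass theorem, some $\theta_m\in\mathcal P_\kappa$ is within $1/m$ of this function for $\|z\|_X\le m$. Then $\theta_mh\rightsquigarrow(\mathcal N_\kappa(\bar y,z),\chi)h$. ∎

### 4.4. Controllers with memory

Consider a system with an additional state $\xi\in\mathbb R^N$:
$$w'+\mu Aw+\mathcal N_\kappa(\bar y,w)=u:=\sum_{j=1}^N\xi_ju_j(t),\qquad\xi'=b(t,\bar y,w,\xi),\qquad w(0)=z_0,\quad\xi(0)=0.\tag{4.4}$$
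The $u_j$ are step functions with values in $E$. The components $b_j$ are step functions of $t$ with values in $\mathcal P_\kappa$, where the $\xi_j$ are counted among the readings of $w$.

**Proposition 4.6.** *Suppose that (4.4) has a solution in $C([0,T];X\times\mathbb R^N)$ for all $(\bar y_0,z_0)$ in a compact set $\mathcal K$. For every $\varepsilon>0$ there are $T'$ with $|T'-T|<\varepsilon$ and a gain $k\in C_c^\infty(\omega\times(0,T'))$ whose solutions from $\mathcal K$ exist on $[0,T']$ and satisfy $\|z(T')-w(T)\|_X<\varepsilon$.*

*Proof.* Take normalized wave packets $\varphi_n^1,\dots,\varphi_n^N$ with disjoint supports, and put $Q=\sum_j\varphi_n^j\otimes\varphi_n^j$. By compactness there are positive numbers $\sigma_n\to0$ such that $(z_0,\varphi_n^j)/\sigma_n\to0$ uniformly on $\mathcal K$.

Decompose the state as
$$z=w+\sigma_n\sum_j\xi_j\varphi_n^j,\qquad w=(I-Q)z,$$
and apply the feedback
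$$f=\mu AQz+\mu QAw+Q\mathcal N_\kappa(\bar y,z)+(I-Q)u+\sigma_n\sum_jb_j\varphi_n^j.$$
By Proposition 4.5, this is a step function of $t$ with values in $\mathcal G$. Its time-$T$ map is therefore attainable.

In the new variables, (4.1) becomes
$$w'+\mu Aw=\mu Q(A-n^2)w+(I-Q)\Big[u-\mathcal N_\kappa\Big(\bar y,w+\sigma_n\sum_j\xi_j\varphi_n^j\Big)\Big],\qquad\xi'=b.\tag{4.5}$$
Conversely, (4.5) implies $(Qw)'=-\mu n^2Qw$, so it preserves the condition $Qw=0$.

By (2.3), $Q$ is uniformly bounded in $\mathcal L(Y)$ and $Q(A-n^2)$ is uniformly bounded in $\mathcal L(X,Y)$. Both tend to zero on smooth fields, hence strongly. The initial values of $(w,\xi)$ tend to $(z_0,0)$ uniformly on $\mathcal K$. By Lemma A.2, the solutions of (4.5) converge to those of (4.4), uniformly on $\mathcal K$.

Fix a large $n$ and use attainability. Finally, smooth the resulting gain in time, using Lemma A.2 again. ∎

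## 5. Stability

### 5.1. Steering a compact set

**Proposition 5.1.** *Let $\kappa\in\{0,1\}$, let $\mathcal K\subset\mathcal Y\times X$ be compact, and let $\varepsilon>0$. There are $T\le4$ and $k\in C_c^\infty(\omega\times(0,T))$ such that the solutions of (4.1) with $f=-T_{k(t)}z$ and data in $\mathcal K$ exist on $[0,T]$ and satisfy $\|z(T)\|<\varepsilon$.*

*Proof.* **Step 1.** *Observation.* Let the pair evolve freely on $[0,2]$. For step functions $\psi,\bar\psi$ with values in $E$, define the *records*
$$\ell=\int_0^1(z(t),\psi(t))\,dt,\qquad\bar\ell=\int_1^2(\bar y(t),\bar\psi(t))\,dt.$$
They are continuous functions of $(\bar y_0,z_0)$.

If two free solutions have the same records $\bar\ell$, they agree on $\omega\times(1,2)$. By Theorem A.3 they have the same initial value. So the records $\bar\ell$ separate the points of $\mathcal Y$. In the same way, for fixed $\bar y_0$, the records $\ell$ separate the values of $z_0$.

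Call a polynomial in records *admissible* if each monomial has degree at least one in the records $\ell$, and exactly one when $\kappa=0$. In the next two steps we construct an additive control on $[2,T_0]$, with $T_0\le3$, of the form
$$u(t)=\sum_j\pi_ju_j(t),\qquad\pi_j\text{ admissible},\quad u_j\text{ step functions with values in }E,\tag{5.1}$$
which gives $\|z(T_0)\|<\varepsilon$ on $\mathcal K$.

**Step 2.** *The case $\kappa=0$.* Take $T_0=3$ and fix $\bar y_0$. Let $U\in\mathcal L(H)$ be the free evolution from time $0$ to time $3$, and let $(v_j)$ be an orthonormal basis of $H$. On the projection $\mathcal K'\subset X$ of $\mathcal K$, the vector $Uz_0$ is uniformly close to a finite sum $\sum(z_0,v_j)Uv_j$.

The records $\ell$ are bounded linear functionals of $z_0\in H$. By Theorem A.3 they have no common kernel, so they are dense in $H^*$.

The states reached from $0$ by $E$-valued step controls on $[2,3]$ are dense in $H$. Indeed, a vector orthogonal to them generates an adjoint solution that vanishes on $\omega\times(2,3)$, and Theorem A.3 applies.

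Approximating $(\cdot,v_j)$ and $-Uv_j$ accordingly, we obtain a control $\sum\ell_ju_j$ with $\|z(3)\|<\varepsilon$ for all $z_0\in\mathcal K'$. This inequality persists in a neighbourhood of $\bar y_0$.

Combine finitely many such controls by a partition of unity on $\mathcal Y$. The equation is linear, so the final state is a convex combination of vectors of norm less than $\varepsilon$. By the Stone–Weierstrass theorem, the partition functions may be replaced by polynomials in the records $\bar\ell$. This gives (5.1).

**Step 3.** *The case $\kappa=1$.* Put $\Sigma=\mathcal K$ and $\Sigma_0=\mathcal K\cap\{z_0=0\}$. The function $-z(2)$ is continuous on $\Sigma$ and vanishes on $\Sigma_0$. Apply Theorem B.1 to it and to the compact set of states $y(2)=\bar y(2)+z(2)$.

We obtain a control $\sum c_ju_j$ on an arbitrarily short interval $[2,T_0]$ such that
$$\|y(T_0)-\bar y(2)\|<\varepsilon/2,\qquad\|\bar y(T_0)-\bar y(2)\|<\varepsilon/2.$$
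The coefficients $c_j$ are continuous on $\Sigma$ and vanish on $\Sigma_0$.

By Step 1, the admissible polynomials form an algebra whose common zero set is $\Sigma_0$ and which separates the other points of $\Sigma$. By the Stone–Weierstrass theorem they approximate each $c_j$ uniformly. This gives (5.1).

**Step 4.** *Realization.* Let $\ell_i(t)$ and $\bar\ell_i(t)$ be the records occurring in (5.1), with the integrals stopped at time $t$. Take as memory all admissible monomials $\xi_{\mathbf a\mathbf b}=\ell(t)^{\mathbf a}\bar\ell(t)^{\mathbf b}$ up to the required degree. They vanish at $t=0$. With the convention $\xi_{00}=1$, they satisfy
$$\xi_{\mathbf a0}'=\sum_i\mathbf a_i\,(z,\psi_i)\,\xi_{\mathbf a-e_i,0}\ \text{ on }[0,1],\qquad\xi_{\mathbf a\mathbf b}'=\sum_i\mathbf b_i\,(\bar y,\bar\psi_i)\,\xi_{\mathbf a,\mathbf b-e_i}\ \text{ on }[1,2].$$
All remaining derivatives vanish.

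So (5.1) is produced by a system of the form (4.4). Its solutions exist in $X$, by linearity or by Lemma A.1(b). Proposition 4.6 finishes the proof. ∎

### 5.2. Proof of Theorem 3.2

Let $\mathcal B'=H$ in case (F). In case (NS), let $\mathcal B'$ be a ball in $H$ that contains $\mathcal B$ and all points within distance $1$ of $\mathcal Y$. Write $z=y-\bar y$. A *block* consists of one unit of free evolution followed by a gain from Proposition 5.1. Its length lies in $[1,5]$.

**Step 1.** *The local block.* By Lemma A.1(c), there is a compact $\mathcal K_0\subset X$ such that free evolution gives $z(1)\in\|z(0)\|\,\mathcal K_0$ whenever $\bar y_0\in\mathcal Y$ and $y_0\in\mathcal B'$. Apply Proposition 5.1 with
$$\kappa=0,\qquad\mathcal K=\mathcal Y\times\mathcal K_0,\qquad\varepsilon=\tfrac12e^{-10\delta}.$$
Let $T_1$ be the length of the resulting block.

Since $\mathcal N$ is $C^1$ and $\mathcal Y$ is compact,
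$$\|\mathcal N_1(\bar y,z)-\mathcal N_0(\bar y,z)\|_Y=o(\|z\|_X)\qquad\text{uniformly in }\bar y\in\mathcal Y.$$
By (2.1) and the singular Gronwall inequality [17, Section 7.1], the nonlinear and linear solutions issued from $z(1)$ differ by $o(\|z(0)\|)$, uniformly. Hence there is $\rho\in(0,1)$ such that
$$\bar y_0\in\mathcal Y,\quad\|z(0)\|\le\rho\quad\Longrightarrow\quad\|z(T_1)\|\le e^{-2\delta T_1}\|z(0)\|.\tag{5.2}$$

**Step 2.** *The global block.* Let $\bar y_0\in\mathcal B\cup\mathcal Y$ and $y_0\in\mathcal B'$. By Lemma A.1(b), one unit of free evolution takes $(\bar y,z)$ into a fixed compact subset of $\mathcal Y\times X$. Proposition 5.1, with $\kappa=1$ and $\varepsilon=\rho$, gives a block of length $T_2$ with
$$\|z(T_2)\|\le\rho.\tag{5.3}$$
By Lemma A.1(a), there is also $\Lambda$ such that $\|z(T_2)\|\le\Lambda\|z(0)\|$ when $\bar y_0\in\mathcal Y$.

**Step 3.** *The periodic gain.* Choose an integer $N\geq1$ with $\Lambda e^{\delta T_2}\le e^{\delta N}$. One period consists of the global block followed by $N$ local blocks. Its length is $T=T_2+NT_1$.

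By (5.2) and (5.3), every period ends with $\bar y\in\mathcal Y$ and $\|z\|\le\rho$. In particular $y\in\mathcal B'$ at that time. For $j\ge1$ we get
$$\|z((j+1)T)\|\le\Lambda e^{-2\delta NT_1}\|z(jT)\|\le e^{-\delta T}\|z(jT)\|.$$
Lemma A.1(a) controls the first period and the intermediate times. This proves (i) and (ii).

**Step 4.** *Cell averages.* The operators $z\mapsto P((J_mk)J_mz)$ are bounded on $H$ and on $X$ uniformly in $m$, and converge strongly to $T_k$. By Lemma A.2, both applications of Proposition 5.1 remain valid for all large $m$. The numbers $\rho$ and $\Lambda$ can be chosen independently of $m$, because the estimates defining them use only these operator bounds. Steps 1–3 then prove (iii). ∎

## Appendix A. Supporting results

**Lemma A.1.** *Let $\mathcal B=H$ in case (F), and let $\mathcal B$ be any ball of $H$ in case (NS).*

*(a) Suppose $Pu=-F(t)(y-\bar y)$, with $\bar y$ free and $\|F(t)\|_{\mathcal L(H)}\le M$. Then $\|y(t)-\bar y(t)\|\le C\|y_0-\bar y_0\|$ on $[0,t_0]$, where $C$ depends only on $M$, $t_0$ and a bound for $\|\bar y_0\|$. Also, solutions of (3.1) depend continuously in $C([0,t_0];H)$ on $(y_0,u)\in H\times L^2(0,t_0;L^2)$.*

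*(b) For $t_0>0$, the set $\bigcup_{t\ge t_0}S_t\mathcal B$ is bounded in $H^2$. If $y_0\in X$ and $u$ is an $E$-valued step function, then $y$ is continuous in $X$.*

*(c) For $y_0\in\mathcal B$ and $\bar y_0$ in a given bounded set, $S_1y_0-S_1\bar y_0\in\|y_0-\bar y_0\|\,\mathcal K_0$ for a fixed compact set $\mathcal K_0\subset X$.*

*Proof.* These estimates are standard; compare [15, 21, 22].

(a) Test the difference equation with $z=y-\bar y$. For $d=2$, use (2.4) and Ladyzhenskaya's inequality in the form
$$|((z\cdot\nabla)\bar y,z)|\le\mu\|\nabla z\|^2+C(1+\|\nabla\bar y\|^2)\|z\|^2.$$
For $d=3$, the operator $\mu A+\mathcal N+C$ is monotone for large $C$ [15, Proposition A.1 and Remark A.2]. Gronwall's inequality gives both claims.

(b) In case (F), testing with $y$ gives $\frac d{dt}\|y\|^2\le C-c\|y\|^{r+1}$. This bounds $\|y(t)\|$ for $t>0$ independently of $y_0$. In case (NS), use $\alpha>0$, or conservation of the mean and Poincaré's inequality. The same test bounds the integral of $\|\nabla y\|^2+\beta\|y\|_{r+1}^{r+1}$ over unit time intervals.

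Next,
$$(\mu Ay+\mathcal N(y),Ay)\ge c\|Ay\|^2+c\beta\int|y|^{r-1}|\nabla y|^2\,dx-C\|\nabla y\|^2.\tag{A.1}$$
Here $(B(y),Ay)=0$ for $d=2$. For $d=3$ this term is absorbed by Young's inequality and Hypothesis 3.1.

Away from $t=0$, (A.1) bounds $y$ in $L^\infty_tV\cap L^2_tH^2$ and $B(y)$ in $L^2_tH$, on unit intervals. Testing with $y'$ then bounds $y'$ in $L^2_tH$. Part (a), applied to time translates, bounds $y'$ in $L^\infty_tH$. Now (A.1) at a fixed time bounds $Ay$.

The same argument applies on each interval where a step control is constant. Together with local existence in $X$ and weak uniqueness, it gives the second claim.

(c) On $[\frac12,1]$ both solutions are uniformly bounded. So $z'+\mu Az=P\nabla\cdot F_1+PF_0$ with $|F_0|+|F_1|\le C|z|$. Hence
$$\|z(t)\|_X\le C(t-\tfrac12)^{-3/4}\|z(\tfrac12)\|+C\int_{1/2}^t(t-s)^{-1/2}\|z(s)\|_X\,ds.$$
The singular Gronwall inequality and (a) give $\|z\|_X\le C\|z(0)\|$ on $[\frac34,1]$. Duhamel's formula then gives $\|z(1)\|_{W^{1/2,p_0}}\le C\|z(0)\|$. ∎

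**Lemma A.2.** *Let $F_n,F:[0,T]\times\mathcal Y\times X\to Y$ be measurable in $t$ and continuous in $(\bar y,z)$. Suppose each is Lipschitz in $z$ on bounded sets, and that they are uniformly bounded on bounded sets. Assume that $F_n(\cdot,\bar y_n,z_n)\to F(\cdot,\bar y,z)$ weakly-$*$ in $L^\infty(0,T;Y)$ whenever $(\bar y_n,z_n)\to(\bar y,z)$ in $C([0,T];\mathcal Y\times X)$.*

*Suppose that $z'+\mu Az=F(t,S_t\bar y_0,z)$, $z(0)=z_0$, has a solution in $C([0,T];X)$. If $(\bar y_{0,n},z_{0,n})\to(\bar y_0,z_0)$, then the corresponding solutions for $F_n$ exist on $[0,T]$ for large $n$ and converge to $z$ in $C([0,T];X)$. The same holds when finitely many ordinary differential equations are coupled to the system.*

*Proof.* Compose $F_n$ and $F$ with the radial retraction of $X$ onto the ball of radius $1+\max_t\|z(t)\|_X$. The modified problems have global solutions $z_n$, whose right-hand sides are bounded in $L^\infty(0,T;Y)$.

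By (2.1), compactness of the semigroup and the Arzelà–Ascoli theorem, $(z_n)$ is relatively compact in $C([0,T];X)$. Every limit point solves the modified limit problem, so it equals $z$. The retraction is therefore inactive for large $n$. The proof is unchanged with additional finite-dimensional components. ∎

Since the initial data may vary with $n$, the convergence is uniform on compact sets of data.

**Theorem A.3** (Fabre [14, Theorem 1.4]; Bardos and Tartar [7]). *Let $w\in C([0,T];H)\cap L^2(0,T;V)$ solve*
$$\partial_tw-\mu\Delta w+(b\cdot\nabla)w+Mw+\nabla p=0,$$
*where $b$ is locally bounded on $\mathbb T^d\times(0,T)$ and $M\in C((0,T);L^4)$. If $w=0$ on $\omega\times I$ for an open interval $I\subset(0,T)$, then $w=0$ on $\mathbb T^d\times I$. By backward uniqueness, $w$ also vanishes at all earlier times.*

By Lemma A.1(b), free solutions are continuous in $W^{1,4}$ for $t>0$. The theorem therefore applies to differences of free solutions, to the linearized equation, and, after reversing time, to its adjoint.

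## Appendix B. Controls depending on a parameter

Let $\Sigma$ be a compact metric space and $\Sigma_0\subset\Sigma$ a closed set. Let $C_0$ be the space of continuous real functions on $\Sigma$ that vanish on $\Sigma_0$.

A continuous map $(\sigma,y)\mapsto\Psi_\sigma(y)$ from $\Sigma\times H$ to $H$ is called *fast* if the following holds for every compact $\mathcal K\subset H$ and every $\varepsilon>0$. There are $\tau<\varepsilon$ and a finite sum
$$u_\sigma=\sum_jc_j(\sigma)u_j,\qquad c_j\in C_0,\quad u_j:[0,\tau]\to E\text{ step functions},$$
such that the solution of (3.1) satisfies $\|y(\tau)-\Psi_\sigma(y_0)\|<\varepsilon$ on $\Sigma\times\mathcal K$. As in Section 4.1, fast maps are closed under composition and under limits that are uniform on compact sets.

**Theorem B.1.** *If $w:\Sigma\to H$ is continuous and vanishes on $\Sigma_0$, then $y\mapsto y+w(\sigma)$ is fast.*

*Proof.* Let $\mathcal W$ be the set of $v\in H$ such that $y\mapsto y+cv$ is fast for all $c\in C_0$. It is a closed subspace. Expanding $w$ in an orthonormal basis, we see that it suffices to prove $\mathcal W=H$.

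Let $\tilde y$ be a smooth solenoidal field that solves (3.1) up to a residual $\mathcal R$. The energy inequality and (2.4) give
$$\|y(t)-\tilde y(t)\|\le\exp\Big(Ct+\int_0^t\|\nabla\tilde y\|_\infty\Big)\Big(\|y(0)-\tilde y(0)\|+\int_0^t\|\mathcal R\|\Big).\tag{B.1}$$
Below, $v_0$ is a Fourier truncation of $y_0$, chosen first and uniformly close to $y_0$ on $\mathcal K$. In each limit taken afterwards, the exponential factor has a bound independent of this truncation.

Let $h\in E$ and $c\in C_0$. The control $ch/\tau$, with $\tilde y=v_0+tch/\tau$ and $\tau\to0$, shows that $E\subset\mathcal W$. In particular, every field in $\mathcal W^\perp$ vanishes on $\omega$.

**Case I:** *(F).* Define $a\in C_0$ by $\beta|a|^{r-1}a=-c$, and put $h^*=P(|h|^{r-1}h)$. Start from $y_0+\lambda ah$ and apply the control $\lambda^2a^2B(h)\in E$ for the time $\tau=\lambda^{-r}$. Compare with
$$\tilde y=v_0+\lambda ah+(t/\tau)\,c\,v,$$
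where $v\in H$ is smooth and close to $h^*$.

As $\lambda\to\infty$, we have $\int_0^\tau\|\nabla\tilde y\|_\infty=O(\lambda^{1-r})$. The terms of $\mathcal R$ other than $\partial_t\tilde y$ and the Forchheimer term are $O(\lambda+\lambda^q)$. Therefore $\tau\mathcal R\to c(v-h^*)$ in $H$, uniformly in $t$, $\sigma$ and $y_0$.

By (B.1), the final state is as close as we wish to $y_0+\lambda ah+ch^*$. Fix $\lambda$, and precede and follow this motion by the fast translations by $\pm\lambda ah$. This shows $h^*\in\mathcal W$. Proposition B.2 below gives $\mathcal W=H$.

**Case II:** *(NS).* Put $L_hv=P((h\cdot\nabla)v+(v\cdot\nabla)h)$. This is a transport operator plus an operator of order zero. It generates a group on $H$ that preserves smooth fields.

For $a\in C_0$, start from $y_0+\lambda ah$ and apply the control $\lambda^2a^2B(h)+\lambda a(\mu A+\alpha)h$ for the time $1/\lambda$. The field $\tilde y=\lambda ah+e^{-\lambda atL_h}v_0$ has a residual that is bounded as $\lambda\to\infty$. As in Case I, it follows that $y\mapsto e^{-aL_h}y$ is fast.

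Given $v\in\mathcal W$, $c\in C_0$ and $\eta>0$, take $a=\min\{|c|/\eta,1\}$ and $c_\eta=\operatorname{sgn}(c)(|c|-\eta)_+$. Since $a=1$ wherever $c_\eta\ne0$,
$$e^{aL_h}\big(e^{-aL_h}y+c_\eta v\big)=y+c_\eta e^{L_h}v.$$
Letting $\eta\to0$ gives $e^{L_h}\mathcal W\subset\mathcal W$.

Hence, for $\zeta_0\in\mathcal W^\perp$, the field $\zeta(t)=e^{tL_h^*}\zeta_0$ stays in $\mathcal W^\perp$ and vanishes on $\omega$. As $\nabla h$ is symmetric outside $\omega$, the adjoint equation reduces to
$$\partial_t\zeta=(\zeta\cdot\nabla)h-(h\cdot\nabla)\zeta.$$
No projection is needed, because the right side is solenoidal. So $\zeta(t)$ is the push-forward of $\zeta_0$ by the flow of $h$.

It follows that every push-forward of $\zeta_0$ by a composition of such flows vanishes on $\omega$. By Lemma 2.1, the orbits of these compositions are open, so there is only one orbit. Thus $\zeta_0=0$. ∎

**Proposition B.2.** *Let $r>1$, and let $\zeta\in L^2(\mathbb T^d;\mathbb R^d)$ vanish on $\omega$. If $\int\zeta\cdot|h|^{r-1}h\,dx=0$ for all $h\in E$, then $\zeta=0$.*

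*Proof.* **Case I:** *$r$ is not an odd integer.* Put $f(t)=|t|^{r-1}t$. By rotational symmetry, $|b|^{r-1}b=c\int_{S^{d-1}}f(b\cdot\eta)\,\eta\,d\eta$ with $c>0$. So
$$\iint f(h(x)\cdot\eta)\,(\zeta(x)\cdot\eta)\,dx\,d\eta=0,\qquad h\in E.$$

Fix $h_0\in E$. On $Z=\{(x,\eta):h_0(x)\cdot\eta>0\}$, define
$$dm=f(h_0\cdot\eta)(\zeta\cdot\eta)\,dx\,d\eta,\qquad\varrho_h=\frac{h\cdot\eta}{h_0\cdot\eta}.$$
Replace $h$ by $h+th_0$ and use evenness in $\eta$. We find that $\int_Zf(t+\varrho_h)\,dm$ does not depend on $t$.

The function $f$ is odd, homogeneous and not a polynomial. Away from $0$, its Fourier transform is therefore a nonzero multiple of $\operatorname{sgn}(s)|s|^{-r-1}$. Integrating in $t$ against Schwartz functions whose spectrum avoids $0$, we get
$$\int_Z\phi(\varrho_h)\,dm=0\qquad\text{whenever }\hat\phi\in C_c^\infty(\mathbb R\setminus\{0\}).$$
Fubini's theorem applies because $|\varrho_h|^r$ is $|m|$-integrable. Hence $\int_Ze^{\mathrm i\varrho_h}\,dm=0$ for all $h\in E$.

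These exponentials span a self-adjoint unital algebra of bounded continuous functions. By Lemma 2.1 it separates the points of $Z$, so it determines finite measures. Thus $m=0$, and $\zeta=0$ almost everywhere on $\{h_0\ne0\}$. These open sets cover $\mathbb T^d$.

**Case II:** *$r=2m+1$.* Let $\Lambda$ be the symmetric complex $r$-linear map with $\Lambda(b,\dots,b)=(b\cdot b)^mb$. Dot products are bilinear. Suppose that $S=\operatorname{supp}\zeta$ is nonempty, and let $U$ be the component of $\mathbb T^d\setminus S$ containing $\omega$. Then
$$\int\zeta\cdot\Lambda(h_1,\dots,h_r)\,dx=0,\qquad h_j\in P\,C_c^\infty(U;\mathbb C^d).\tag{B.2}$$
For sources in $\omega$ this follows by polarization. It extends to $U$ because $\int\zeta\cdot\Lambda(\mathsf K(x-x_1)b_1,\dots,\mathsf K(x-x_r)b_r)\,dx$ is analytic on $U^r$.

**Step 1.** *Test fields.* Put $\rho_1=L/8$. Place the origin in $U$, at a distance $\rho\le\rho_1/2$ from $S$, and let $\rho e\in S$ with $|e|=1$. Write $x^*=\rho x/|x|^2$. For $\xi\in\mathbb C^d$ with $\xi\cdot\xi=0$, the Kelvin transform
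$$\phi_\xi=|x^*|^{d-2}\big(e^{\xi\cdot x^*}-1\big)$$
is harmonic in $\mathbb R^d\setminus\{0\}$. Its flux through spheres is zero, since $\nabla\phi_\xi=O(|x|^{-d})$ at infinity.

Cut $\phi_\xi$ off between the radii $\rho_1$ and $2\rho_1$, where $|x^*|\le\frac12$. The Laplacian created in this annulus has zero mean. Subtracting its periodic potential gives a harmonic function on $\mathbb T^d\setminus\{0\}$.

Modify this function inside $B_{\rho/2}$ to a smooth function $\tilde\phi$. Write $\Delta\tilde\phi=\nabla\cdot F$ with $F\in C_c^\infty(B_\rho)$. Then $h_\xi=-PF=\nabla\tilde\phi-F$ is allowed in (B.2), and on $S$
$$h_\xi=\mathbf 1_{|x|<\rho_1}\nabla\big(|x^*|^{d-2}e^{\xi\cdot x^*}\big)+O\big((1+|\xi|)e^{|\operatorname{Re}\xi|/2}\big).\tag{B.3}$$
The main term is $O((1+|\xi|)e^{|\operatorname{Re}\xi|})$, because $|x^*|\le1$ on $S$.

**Step 2.** *Frequencies.* Take real vectors $\eta,k\perp e$ with $|\eta|=1$. For large $\tau$, put
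$$\nu=e+\mathrm i\eta,\qquad\xi=\tau e+\mathrm ik,\qquad s=\frac{\xi\cdot\xi}{2\,\nu\cdot\xi}=\frac\tau2+O(1),\qquad\xi'=\frac{\xi-s\nu}m.$$
Then $\nu\cdot\nu=\xi'\cdot\xi'=0$. Let $\varpi=e^{2\pi\mathrm i/(m+1)}$ and $t\in\{0,1\}$. Choose
$$\xi_j=\Big(\frac s{m+1}+t\varpi^j\Big)\nu\quad(1\le j\le m+1),\qquad\xi_j=\xi'\quad(m+2\le j\le r).$$
We have $\sum\xi_j=\xi$ and $\sum|\operatorname{Re}\xi_j|=\tau+O(1)$. Also $|\operatorname{Re}\xi_j|\ge\tau/(2m+2)-O(1)$ for each $j$.

Insert the fields $h_{\xi_j}$ in (B.2), use (B.3), and change variables to $x^*$. Since inversion is conformal, we obtain
$$\int\zeta^*\cdot\Lambda(\xi_1+v,\dots,\xi_r+v)\,e^{\xi\cdot x^*}dx^*=O(e^{(1-c)\tau}),\qquad v=(d-2)\frac{x^*}{|x^*|^2},\quad c=\frac1{5m+5}.\tag{B.4}$$
Here $\zeta^*(x^*)$ is $\mathbf 1_{|x|<\rho_1}\zeta(x)$ multiplied by a smooth invertible real matrix. It is supported in $\rho/\rho_1\le|x^*|\le1$, and $e\in\operatorname{supp}\zeta^*$.

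**Step 3.** *Conclusion.* Subtract (B.4) with $t=0$ from (B.4) with $t=1$. The elementary symmetric functions of $\varpi,\dots,\varpi^{m+1}$ of orders $1,\dots,m$ vanish. Only the term with $\nu$ in each of the first $m+1$ slots remains.

As $\nu\cdot\nu=0$, the value of $\Lambda$ at $m+1$ copies of $\nu$ and $m$ copies of $b$ is a fixed nonzero multiple of $(\nu\cdot b)^m\nu$. Therefore
$$\int(\zeta^*\cdot\nu)\,(\nu\cdot\xi+m\,\nu\cdot v)^m\,e^{\xi\cdot x^*}dx^*=O(e^{(1-c)\tau}).$$
The left side is the value at $e^{\xi\cdot x^*}$ of the compactly supported distribution
$$\mathcal D=\sum_{j=0}^m\binom mj(-\nu\cdot\nabla)^j\big[(m\,\nu\cdot v)^{m-j}\,\zeta^*\cdot\nu\big].$$

A compactly supported distribution on $\mathbb R$ whose Laplace transform is $O(e^{a\tau})$ as $\tau\to+\infty$ vanishes on $(a,\infty)$. This follows from the Phragmén–Lindelöf and Paley–Wiener theorems. Applying it for each fixed $k\perp e$ gives $\mathcal D=0$ on $\{e\cdot x^*>1-c\}$.

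Near $e$, the function $\zeta^*\cdot\nu$ thus solves a linear equation with analytic coefficients and principal part $(-\nu\cdot\nabla)^m$. It vanishes outside the unit sphere, and this sphere is noncharacteristic at $e$ because $\nu\cdot e=1$. By Holmgren's theorem [18, Theorem 8.6.5], $\zeta^*\cdot\nu=0$ near $e$.

Take real and imaginary parts, and let $\eta$ run through a basis of $e^\perp$. We get $\zeta^*=0$ near $e$, which contradicts $e\in\operatorname{supp}\zeta^*$. ∎
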